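# Optimal equilibrium selection in power control games without monotonicity: smoothed polynomial complexity for a fixed number of users

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the selection of a Nash equilibrium of maximum sum-rate in the power control game on $N$ parallel Gaussian interference channels, with power budgets and without spectral masks. For every fixed number of users we give a centralized algorithm, in the real-number model, that almost surely returns an exact and globally optimal equilibrium. No monotonicity or weak interference condition is imposed. We assume instead that the data of the different channels and the budget vector are independent, with densities and tails controlled by a parameter $\kappa$. With probability at least $1-\beta$, the running time is then polynomial in $N$, $\kappa$ and $1/\beta$, although there may be exponentially many equilibria. The result extends to independent Rayleigh fading with deterministic budgets. Without randomness the problem is NP-hard already for monotone games with two users. If the number of users is unbounded, it remains NP-hard under perturbations of inverse polynomial size.

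**Keywords** Equilibrium selection · Variational inequality constraints · Smoothed analysis · Power control · Rayleigh fading

**Mathematics Subject Classification** 90C33 · 90C26 · 90C60 · 91A10 · 68Q87

## 1 Introduction

When a game has several Nash equilibria, choosing among them amounts to optimizing a merit function over the solution set of a variational inequality (VI). Facchinei, Pang, Scutari and Lampariello [5] developed algorithms for this problem when the VI is monotone. Their motivation was the following game.

There are $Q\ge2$ users and $N$ channels, called *tones*. User $\nu$ divides a budget $P^\nu$ into powers $p_n^\nu\ge0$ so as to maximize its rate

$$
r^\nu(p)\triangleq\sum_{n=1}^N\log\Big(1+\frac{p_n^\nu}{\sigma_n^\nu+\sum_{\mu\ne\nu}M_n^{\nu\mu}p_n^\mu}\Big).
$$

Here $\sigma_n^\nu>0$ and $M_n^{\nu\mu}\ge0$ are the noise powers and cross gains, divided by the direct gain of the receiver. We set $M_n^{\nu\nu}=1$. The game is *monotone* if every $M_n+M_n^T$ is positive semidefinite. The selection problem is to find an equilibrium attaining

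$$
R^*\triangleq\max\Big\{\sum_{\nu=1}^Q r^\nu(p)\ \Big|\ p\text{ is a Nash equilibrium}\Big\}.\tag{1}
$$

In [5] the game is assumed monotone, and the sum-rate is replaced, as a heuristic, by a linear measure of interference. Monotonicity is a serious restriction here. If the data have a density, a monotone game almost surely has only one equilibrium (Proposition 1). For such channels, selection is needed only in games that are not monotone, where the feasible set of (1) can consist of exponentially many isolated points.

We solve (1) itself, under the following hypothesis. Let $\theta_n\in\mathbb R^{Q^2}$ collect $\sigma_n$ and the off-diagonal entries of $M_n$.

**Assumption R** The vectors $\theta_1,\dots,\theta_N,P$ are independent and have positive entries. For some $\kappa\ge1$, each of these vectors has a density bounded by $\kappa$, and each entry exceeds any $t>0$ with probability at most $\kappa/t$.

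The laws may differ from tone to tone and are unknown to the algorithm. In particular, one may start from an arbitrary game with polynomially bounded data and add to each datum an independent uniform perturbation of inverse polynomial size.

Our contributions are as follows.

- For fixed $Q$, under Assumption R, we show that with high probability only polynomially many support patterns come within an inverse polynomial tolerance of being an optimal equilibrium (Theorem 1).
- Under the same hypotheses we solve (1) exactly. With probability at least $1-\beta$, this takes at most $(2N\kappa/\beta)^{c(Q)}$ arithmetic operations and comparisons (Theorem 2).
- We deduce a polynomial bound for fixed $Q$, independent Rayleigh fading and deterministic budgets (Corollary 1).
- We show that the problem becomes NP-hard if either the randomness or the bound on $Q$ is removed (Propositions 2 and 3).

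We know of no earlier polynomial bound, in the worst case or on average, for computing even one exact equilibrium of this game at arbitrary interference levels. Our result concerns complexity: the algorithm is centralized, and the exponent $c(Q)$ is very large.

Section 2 reviews related work and introduces support patterns. Section 3 studies their conditioning, and Sect. 4 counts the near-optimal ones. The algorithm is in Sect. 5, the application to fading in Sect. 6, and the hardness results in Sect. 7.

## 2 Background results and related works

The game was introduced in [19]. Luo and Pang [10] reformulated it as an affine VI over a product of simplices. Its equilibria form a nonempty compact set, and they are the profiles that satisfy, for some vector $\lambda\in\mathbb R^Q$ of water levels,

$$
0\le p_n\ \perp\ \sigma_n+M_np_n-\lambda\ge0\quad(n=1,\dots,N),\qquad \sum_np_n=P.\tag{2}
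$$

Iterative waterfilling converges under weak interference or symmetry conditions [10,17,19]. The selection methods of [5,16], and later methods for nested VIs such as [4,9], require a monotone lower level.

Smoothed analysis is due to Spielman and Teng [18]. It does not make equilibrium problems easy in general. For bimatrix games, optimal selection is NP-hard [7], and finding any equilibrium has no smoothed polynomial algorithm unless PPAD $\subseteq$ RP [3].

The work closest to ours in method is that of Beier and Vöcking [1], on binary programs with independently perturbed linear coefficients. We adopt their notion of polynomial smoothed complexity and their idea of refining a rounding until optimality is certified. Conditioning on all but a few coordinates that distinguish competing solutions comes from [1,12,14]. Searching over the multipliers of a fixed number of players appears in [2], for routing games on parallel links.

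These results do not apply to (1). The same random numbers determine both the objective and the constraints. Moreover, the water levels depend on the discrete choices through a linear system, and among exponentially many such systems some may be almost singular.

We now describe these discrete choices. Write $[N]=\{1,\dots,N\}$. For $S\subseteq[Q]$, let $M_{n,S}$ be the corresponding principal submatrix of $M_n$. Let $X_{n,S}$ be its inverse, padded with zeros to size $Q\times Q$, and put

$$
p_{n,S}(\lambda)\triangleq X_{n,S}(\lambda-\sigma_n).
$$

We call $S$ *valid* on tone $n$ at $\lambda$ if this vector satisfies the complementarity condition in (2). Equivalently,

$$
\lambda\in\sigma_n+C_{n,S}\mathbb R^Q_+,\tag{3}
$$

where column $\nu$ of $C_{n,S}$ is $M_ne_\nu$ for $\nu\in S$ and $-e_\nu$ otherwise. Note that $|\det C_{n,S}|=|\det M_{n,S}|$.

**Definition 1** A *pattern* is a sequence $a=(a_n)$ of subsets of $[Q]$. It is *valid* at $\lambda$ if every $a_n$ is, and *full* if every user belongs to some $a_n$. Tone $n$ is *shared* if $|a_n|\ge2$. We set

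$$
W_a(\lambda)\triangleq\sum_np_{n,a_n}(\lambda),\qquad A_a\triangleq\sum_nX_{n,a_n}.
$$

When the profile $(p_{n,a_n}(\lambda))_n$ is nonnegative, $R_a(\lambda)$ denotes its sum-rate.

Thus $W_a$ is affine with linear part $A_a$. A pattern is valid on a convex polyhedron, and at each point of that polyhedron it yields an equilibrium for the budgets $W_a(\lambda)$. A user $\nu\in a_n$ sees noise plus interference $\lambda^\nu-p_n^\nu$ on tone $n$, so

$$
R_a(\lambda)=\sum_n\sum_{\nu\in a_n}\log\frac{\lambda^\nu}{\lambda^\nu-p^\nu_{n,a_n}(\lambda)}.\tag{4}
$$

**Proposition 1** *Under Assumption R, almost surely all $M_{n,S}$, and all $A_a$ with $a$ full, are nonsingular. In that case the game has finitely many equilibria, and exactly one if it is monotone.*

*Proof* The determinants are rational functions of the gains and are nonzero when all $M_n=I$. Hence they vanish only on a null set. The supports of an equilibrium form a full pattern $a$, and the equation $W_a(\lambda)=P$ then determines the equilibrium. Finally, the solution set of a monotone VI is convex. □

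We assume this nonsingularity throughout Sects. 3–6. It does not make enumeration possible.

*Example 1* Let $Q=2$ and let $N$ be even. Take noise levels in $[1,1.1]$, cross gains in $[3,4]$ and budgets in $[N/2,N/2+0.1]$. Give any half of the tones to each user. The water levels lie in $[2,2.2]$, while each user sees at least $3.7$ on the tones of the other. Hence there are at least $\binom N{N/2}$ equilibria.

Besides Helly's theorem, we use two combinatorial results.

- **Sauer–Shelah lemma** [15]. If a family has more than $(N+1)^s$ subsets of $[N]$, there is a set of size $s$ all of whose subsets occur as its intersections with members of the family.
- **Skew Bollobás inequality** [6]. Let $F_i,\Gamma_i$, $i=1,\dots,m$, be sets with $|F_i|\le q$ and $|\Gamma_i|\le t$. If $F_i\cap\Gamma_i=\emptyset$ for all $i$ and $F_h\cap\Gamma_i\ne\emptyset$ for all $h<i$, then $m\le\binom{q+t}q$.

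## 3 Conditioning of patterns

In Sects. 3–5, $Q$ is fixed and Assumption R holds. Let $D\ge\max\{N,\kappa,2\}$ be a parameter. The letters $c,C$ denote constants that depend only on $Q$. We write $x\lesssim y$ for $x\le D^Cy$; this exponent never depends on the small parameters $\tau,\eta,\varepsilon,\delta,\zeta$ below. An event is *negligible* if its probability is at most $CN\kappa/D$.

Two facts will be used repeatedly. First, let $I$ consist of at most $C$ tones. Conditionally on all other data, the probability that $\theta_I$ lies in a given subset of the cube $[0,D]^{Q^2|I|}$ is $\lesssim$ the volume of that subset. The same holds for $P$. Second, a subset of such a cube that meets every line of a given direction in length at most $x$ has volume $\lesssim x$. All sets considered are semialgebraic, hence measurable.

If all data are at most $D$, the water levels of every equilibrium lie in

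$$
\Lambda\triangleq[0,2QD^2]^Q.
$$

**Lemma 1** *There is $\rho=D^{-c}$ such that the following hold outside a negligible event.*

(a) *All data lie in $[\rho,D]$.*

(b) *$|\det M_{n,S}|\ge\rho$ for all $n$ and $S$.*

(c) *For every $S$, every $\nu\in S$ and any $|S|$ distinct tones $n$, the determinant of the vectors $X_{n,S}e_\nu\in\mathbb R^S$ has absolute value at least $\rho$. The same holds for the vectors $X_{n,S}^Te_\nu$.*

(d) *If $a$ is full, $U\subseteq[Q]$, and at most $Q2^{Q+1}$ shared tones satisfy $a_n\cap U\neq\emptyset$, then $|\det(A_a)_U|\ge\rho$.*

(e) *A pattern valid at some point of $\Lambda$ is valid on a ball of radius $\rho$ with center in $\Lambda$.*

*Proof* The upper bound in (a) follows from the tail assumption.

Let $f$ be a nonzero polynomial with integer coefficients and degree at most $d$. For $0<\zeta\le1$,

$$
\operatorname{vol}\{x\in[0,D]^m\mid |f(x)|<\zeta^d\}\le2d\zeta D^{m-1}.\tag{5}
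$$

Indeed, factor $f$ as a polynomial in $x_m$, remove the values of $x_m$ within $\zeta$ of a root, and apply induction to the leading coefficient.

After denominators are cleared, each remaining assertion in (a)–(d) concerns an integer polynomial of bounded degree in $P$ or in the data of boundedly many tones. The denominators are $\lesssim1$ in absolute value. There are $\lesssim1$ such polynomials, because in (d) the unshared tones contribute only a diagonal matrix with entries in $\{0,\dots,N\}$.

None of these polynomials is zero. For (b) and (d), take all $M_n=I$. For (c), take $M_n=I$ on one tone and $M_n=I+e_ie_\nu^T$, $i\in S\setminus\{\nu\}$, on the others. The resulting vectors $e_\nu$ and $e_\nu-e_i$ are independent, and transposition gives the second assertion. Now (5) and a union bound prove (a)–(d).

For (e), let $d_{n,S}$ be the sum of the columns of $C_{n,S}$. Translating the cone (3) by $t\,d_{n,S}$ gives a set that decreases as $t$ increases. Fix at most $Q+1$ tones, their gains and their supports. Consider the noise vectors for which their cones have a common point in $\Lambda$, but the cones translated with $t=\zeta$ do not. By monotonicity in $t$, this set meets each line of direction $(d_{n,a_n})_n$ in length $\lesssim\zeta$.

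For $\zeta=D^{-C}$, the union of these events is therefore negligible. Outside it, Helly's theorem shows that if all cones of a pattern have a common point in $\Lambda$, then so do the translated cones. By (b), $\|C_{n,S}^{-1}\|\lesssim1$. Hence a ball of radius $\gtrsim\zeta$ around the latter point lies in all the original cones. Decreasing $\rho$ completes the proof. □

Denote by $\mathcal G$ the event that (a)–(e) hold. On $\mathcal G$ we have $\|X_{n,S}\|\lesssim1$ and $R^*\lesssim1$. Moreover, $W_a$ and $R_a$ have Lipschitz constants $\lesssim1$ on the polyhedron where $a$ is valid.

An approximate equilibrium need not be close to an exact one. The next lemma shows that, if it is well conditioned, it is nevertheless unlikely to be much better than every exact one.

**Lemma 2** *Let $\eta,\varepsilon,\delta\in(0,1)$. Consider the event that $\mathcal G$ holds and some pattern $a$, valid at some $\lambda\in\Lambda$, satisfies*

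$$
|\det A_a|\ge\eta,\qquad\|W_a(\lambda)-P\|\le\delta,\qquad R_a(\lambda)>R^*+\varepsilon.
$$

*This event has probability $\lesssim\delta\,\eta^{-Q-1}\varepsilon^{-2}$.*

*Proof* Condition on the tones, and let $V(P')$ be the value of (1) for budgets $P'\ge0$. Then $0\le V\lesssim1$ on $[0,D]^Q$.

Suppose that the event occurs. The image under $W_a$ of the ball in Lemma 1(e) contains a ball of radius $2r$, where $r=D^{-C}\eta$. Let $z_0$ be its center, and choose $u\in(r/\sqrt Q)\mathbb Z^Q$ with $\|P+u-z_0\|\le r$. Since $\|u\|\lesssim1$, there are $\lesssim\eta^{-Q}$ possible vectors $u$.

Put $y=W_a(\lambda)$ and $t_0=\delta/r$. For $t_0\le t\le1$,

$$
P+tu=(1-t)y+tz,\qquad z\triangleq P+u+\frac{1-t}t(P-y),\qquad\|z-z_0\|\le2r.
$$

By convexity, $P+tu=W_a(\lambda_t)$ for a point $\lambda_t$ at which $a$ is valid, with $\|\lambda_t-\lambda\|\lesssim t$. Consequently, for $t_1=D^{-C}\varepsilon$,

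$$
V(P+tu)>V(P)+\varepsilon/2\qquad\text{for all }t\in[t_0,t_1].\tag{6}
$$

If $t_0>t_1$, the asserted bound is trivial. Otherwise (6) forces $u\ne0$.

Fix $u$, and consider a segment $\{P_0+tu\mid0\le t\le t_1\}$. Along any sequence of its points in $[0,D]^Q$ that satisfy (6), and whose parameters are at least $t_0$ apart, $V$ increases by more than $\varepsilon/2$ at each step. Such a sequence has $\lesssim1/\varepsilon$ terms. Hence the parameters of these points have measure $\lesssim t_0/\varepsilon$.

Covering a line by such segments, we see that the budgets in the cube satisfying (6) meet it in length $\lesssim t_0/(t_1\varepsilon)\lesssim\delta/(\eta\varepsilon^2)$. It remains to sum over $u$. □

We turn to ill-conditioned patterns. For $\tau\in(0,1)$ and nonempty $U\subseteq[Q]$, put $\tau_U\triangleq\tau^{5^{|U|}}$. A *defect* of $a$ is an inclusion-minimal set $U$ with $|\det(A_a)_U|<\tau_U$. For $\nu\neq\mu$, we call $a$ *critical at $(U,n,\nu,\mu)$* if

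$$
|\det(A_a)_U|<\tau_U\qquad\text{and}\qquad\Big|\frac{\partial\det(A_a)_U}{\partial M_n^{\nu\mu}}\Big|\ge\tau_U^{1/2}.
$$

**Lemma 3** (i) *For a fixed pattern and fixed values of all other gains, the values of $M_n^{\nu\mu}$ for which the pattern is critical at $(U,n,\nu,\mu)$ have measure at most $2\tau$.*

(ii) *Let $\mathcal G$ hold and $\tau\le D^{-C}$, with $C$ sufficiently large. Suppose that $U$ is a defect of $a$, and that $a_n=S$ on $2Q$ given tones, where $S\cap U\ne\emptyset$. For any distinct $\nu,\mu\in S$, the pattern is critical at $(U,n,\nu,\mu)$ for one of these tones.*

*Proof* (i) By the Sherman–Morrison formula, $\det(A_a)_U$ is a linear fractional function of $M_n^{\nu\mu}$. It is therefore constant or injective. A change of variable bounds the measure by $2\tau_U^{1/2}\le2\tau$.

(ii) Let $Y$ be the adjugate of $(A_a)_U$, padded with zeros, and put $t=\tau_U^{1/5}\le\tau$. Choose $i\in S\cap U$. By minimality of $U$, $|Y_{ii}|\ge t$. The derivative in question is $-v_n^TYu_n$, where $u_n=X_{n,S}e_\nu$ and $v_n=X_{n,S}^Te_\mu$.

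By Lemma 1(c), $|e_i^TYu_n|\gtrsim t$ for all but at most $|S|-1$ of the tones. The same is true of $|v_n^TYe_i|$. Hence both bounds hold on one of the $2Q$ tones.

By Jacobi's identity, every $2\times2$ minor of $Y$ is $\lesssim|\det(A_a)_U|<t^5$ in absolute value. Therefore

$$
\big|Y_{ii}\,v_n^TYu_n-(v_n^TYe_i)(e_i^TYu_n)\big|\lesssim t^5.
$$

Since $|Y_{ii}|\lesssim1$, for small $\tau$ we obtain $|v_n^TYu_n|\gtrsim t^2$, and then $|v_n^TYu_n|\ge t^{5/2}$. □

## 4 The number of near-optimal patterns

**Definition 2** A pattern $a$ is a *$\delta$-contender* if it is valid at some $\lambda\in\Lambda$ with

$$
\|W_a(\lambda)-P\|_\infty\le\delta,\qquad R_a(\lambda)\ge R^*-\delta.
$$

Contenders need not yield exact equilibria, and they may be ill conditioned. We will identify them in a bounded number of stages. Each stage determines, up to polynomially many possibilities, the set of tones on which one more pair of users is active.

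A *pair* is a set $\pi$ of one or two users, so there are $q\triangleq Q(Q+1)/2$ pairs. Put $B_\pi(a)\triangleq\{n\mid\pi\subseteq a_n\}$. The $q$ objects $(\pi,B_\pi(a))$ are the *labels* of $a$, and they determine $a$. We fix

$$
c_1\triangleq(Q+1)5^Q+5,\qquad k\triangleq2Qc_1+3,\qquad s\triangleq2Q\,2^{k+Q2^k},\qquad T\triangleq2q\big((N+1)^s+1\big).
$$

Note that $T\lesssim1$.

**Lemma 4** *Suppose that more than $(N+1)^s$ patterns have distinct sets $B_\pi$. Then there are patterns $a^1,\dots,a^k$ among them, disjoint sets $I_1,\dots,I_k$ of $2Q$ tones each, supports $S_i\supseteq\pi$ and users $\nu_i\in\pi$ such that*

$$
a_n^i=S_i\quad\text{and}\quad\nu_i\notin a_n^h\qquad\text{for all }n\in I_i\text{ and }h<i.\tag{7}
$$

*Proof* Take the set of size $s$ given by the Sauer–Shelah lemma and split it into $2^k$ equal blocks. For each block, choose a pattern whose $B_\pi$ meets the set exactly in that block. Each block contains $2Q$ tones on which every one of the $2^k$ chosen patterns is constant. On these tones the pattern of the block contains $\pi$, and each other pattern omits a user of $\pi$.

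Take any chosen pattern as $a^k$, and its $2Q$ tones as $I_k$. At least $2^{k-1}$ of the others omit the same user $\nu_k$ there. Keep only those and repeat. □

A *sketch* is a set of labels with distinct pairs. A pattern *extends* a sketch if it has all of its labels. Pairs absent from the sketch, and their labels, are called *free*. These notions also apply to patterns on a subset $J$ of the tones. Labels and sketches are restricted to $J$ by intersecting their tone sets with $J$.

Let $\delta_1\ge\dots\ge\delta_q$ be numbers in $(0,1)$, to be chosen later. A *bucket* $(J,b,\lambda,w)$ *of stage $j$* is specified by a sketch $b$ on $J$, a point $\lambda\in\Lambda\cap\delta_j\mathbb Z^Q$, and an integer vector $w\in[0,2D/\delta_j]^Q$. It consists of the patterns on $J$ that extend $b$, are valid at $\lambda$, and satisfy

$$
\sum_{n\in J}\big\lfloor p_{n,a_n}(\lambda)/\delta_j\big\rfloor=w.
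$$

We order its members by decreasing sum-rate on $J$, breaking ties lexicographically. A member is *exposed* if, for some set $\Gamma$ of at most $qT$ labels, it is the first member having no label in $\Gamma$. This is a weighted form of the representative families of Monien [13].

Define lists of sketches recursively, starting from $\mathcal L_0(J)=\{\emptyset\}$. The list $\mathcal L_j(J)$ consists of all sketches obtained from some $b\in\mathcal L_{j-1}(J)$ by adding one free label of an exposed member of a bucket $(J,b,\lambda,w)$ of stage $j$. These lists depend only on $\theta_J$, and they are used only in the analysis.

**Lemma 5** (i) *A bucket has $\lesssim1$ exposed members. Consequently $|\mathcal L_j(J)|\le L_j$ for all $J$, with deterministic numbers $L_0=1$ and $1\le L_j\lesssim L_{j-1}\delta_j^{-2Q}$.*

(ii) *Let $J'\subseteq J$. If $a$ is exposed in $(J,b,\lambda,w)$, then $a|_{J'}$ is exposed in the bucket $(J',b|_{J'},\lambda,w')$ that contains it. Moreover, restriction maps $\mathcal L_j(J)$ into $\mathcal L_j(J')$.*

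*Proof* (i) List the exposed members in order, with label sets $F_i$ and witnessing sets $\Gamma_i$. The skew Bollobás inequality bounds their number by $\binom{q+qT}q\lesssim1$. There are $\lesssim\delta_j^{-2Q}$ choices of $(\lambda,w)$.

(ii) Since $0\le w'\le w$, the smaller bucket is well defined. Extending its members by $a$ on $J\setminus J'$ embeds it in the larger bucket and preserves the order. An extension avoids $\Gamma$ if and only if the original member avoids

$$
\{(\pi,B\cap J')\mid(\pi,B)\in\Gamma,\ B\setminus J'=B_\pi(a)\setminus J'\}.
$$

This set has at most $|\Gamma|$ labels, which proves the first assertion. The second follows by induction on $j$. □

The following is the main result of this section.

**Theorem 1** *For every $Q$ there is a constant $c$ with the following property. Under Assumption R, for every $D\ge\max\{N,\kappa,2\}$, with probability at least $1-cN\kappa/D$ the event $\mathcal G$ holds and there are at most $D^c$ patterns that are $D^{-c}$-contenders.*

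*Proof* We choose the $\delta_j$ successively, each at least $D^{-C}$, so that outside a negligible event

$$
\text{every }\delta_j\text{-contender extends a sketch in }\mathcal L_j([N]).\tag{8}
$$

For $j=0$ this is trivial, with $\delta_0=1$. For $j=q$ it proves the theorem, because a sketch with $q$ labels determines the pattern and $L_q\lesssim1$.

Assume (8) for $j-1$. For a small $\tau\le\delta_{j-1}$, set

$$
\eta=\tau^{5^Q},\qquad\varepsilon=\tau^2,\qquad\delta_j=\tau^{c_1}.
$$

We show that, on $\mathcal G$ and for $\tau\le D^{-C}$, the additional probability of failure is $\lesssim L_{j-1}\tau$. The choice $\tau=D^{-C}\delta_{j-1}/L_{j-1}$ then completes the induction.

*Step 1: defects determined by a listed sketch are unlikely.* Suppose that a full pattern $a$ extends $b\in\mathcal L_{j-1}([N])$ and has a defect $U$, and that no two-user pair meeting $U$ is free. Then $b$ determines all shared tones whose support meets $U$, together with these supports.

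By Lemma 1(d) there are more than $Q2^{Q+1}$ such tones, so $2Q$ of them have the same support $S$. By Lemma 3(ii), $a$ is critical at some $(U,n,\nu,\mu)$ with $a_n=S$.

As a function of the gains, $(A_a)_U$ is determined by $U$, $n$, $S$, the restriction of $b$ to $[N]\setminus\{n\}$, and the number of unshared tones of each user. By Lemma 5, this leaves $\lesssim L_{j-1}$ possibilities, and for each $n$ they form a family independent of $\theta_n$. By Lemma 3(i), the event has probability $\lesssim L_{j-1}\tau$. We exclude it.

*Step 2: an unlisted contender produces many competitors.* Let $a$ be a $\delta_j$-contender that extends $b\in\mathcal L_{j-1}([N])$ but no member of $\mathcal L_j([N])$. By Lemma 1(e) and convexity, $a$ is valid at some $\lambda\in\Lambda\cap\delta_j\mathbb Z^Q$ within distance $\lesssim\delta_j$ of the point in Definition 2. Thus $R_a(\lambda)\ge R^*-\varepsilon$, and $a$ lies in a bucket $([N],b,\lambda,w)$. Every member $a'$ of this bucket satisfies $\|W_{a'}(\lambda)-P\|\lesssim\delta_j$ and is therefore full.

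Choose $T$ members successively, each time taking the first one that avoids all free labels of those already chosen. Every chosen member is exposed. Hence $a$ has none of their free labels, since otherwise it would extend a sketch in $\mathcal L_j([N])$. It follows that the choice is always possible and that all chosen members precede $a$. For each free $\pi$, their sets $B_\pi$ are distinct.

Apply Lemma 2 with $\delta=D^C\delta_j$. Its exceptional event has probability $\lesssim\delta_j\eta^{-Q-1}\varepsilon^{-2}=\tau$, and we exclude it. Each chosen member $a'$ now falls into one of two cases.

(A) It has no defect. Then $|\det A_{a'}|\ge\eta$, so $|R_{a'}(\lambda)-R^*|\le\varepsilon$. Assign to it any free pair $\pi$.

(B) It has a defect. By Step 1, this defect meets a free two-user pair $\pi$, which we assign to it.

More than $(N+1)^s$ chosen members have the same case and the same pair. Lemma 4 yields $a^1,\dots,a^k$ satisfying (7). In case (B), write $\pi=\{\nu_i,\mu_i\}$. By Lemma 3(ii), each $a^i$ is then critical at some $(U,n,\nu_i,\mu_i)$ with $n\in I_i$.

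*Step 3: reduction to the data of boundedly many tones.* Fix the case, the pair $\pi$, the users $\nu_i$ and the sets $I_i$. Put $I=\bigcup_iI_i$ and $J=[N]\setminus I$, and condition on $\theta_J$. Fix also the restrictions $a^i|_I$, the vectors $\lambda$ and $w$, the sketch $b'=b|_J\in\mathcal L_{j-1}(J)$, and the value $v$ of $\varepsilon\lfloor R^*/\varepsilon\rfloor$. The total number of choices is

$$
\lesssim L_{j-1}\delta_j^{-2Q}\varepsilon^{-1}=L_{j-1}\tau^{1-k}.\tag{9}
$$

Let $W^i=\sum_{n\in I}p_{n,a_n^i}(\lambda)$. An *$i$-completion* is a pattern that agrees with $a^i$ on $I$ and whose restriction to $J$ is exposed in some bucket $(J,b',\lambda,w-z)$, where $z\in\mathbb Z^Q$ and $\|\delta_jz-W^i\|_\infty\le|I|\delta_j$. By Lemma 5, $a^i$ is an $i$-completion and there are $\lesssim1$ of them. The set of $i$-completions depends on $\theta_I$ only through $W^i$.

Let $E_i$ be the set of $\theta_I\in(0,D]^{Q^2|I|}$ with the following properties:

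- $p_{n,a^i_n}(\lambda)\ge0$ for all $n\in I$, and Lemma 1(b) holds for the tones in $I_i$;
- in case (A), some $i$-completion $\bar a$ has $|R_{\bar a}(\lambda)-v|\le2\varepsilon$;
- in case (B), some $i$-completion is critical at some $(U,n,\nu_i,\mu_i)$ with $n\in I_i$.

The situation of Step 2 implies $\theta_I\in E_1\cap\dots\cap E_k$ for one of the choices counted in (9). It therefore suffices to prove that this intersection has volume $\lesssim\tau^k$.

Let $y_i$ consist of the variables $\sigma_n^{\nu_i}$ and $M_n^{\nu_i\mu}$, for $n\in I_i$ and $\mu\ne\nu_i$. By (7), $E_h$ does not depend on $y_i$ when $h<i$. We may thus integrate in the order $y_k,\dots,y_1$, and need only show that every section of $E_i$ in the variables $y_i$ has volume $\lesssim\tau$.

*Step 4: the sections.* In both cases we move along lines on which $W^i$ is constant, so that the set of completions does not change. Write $S=S_i$ and $\nu=\nu_i$.

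In case (A), fix all gains. The $2Q$ vectors $u_n=X_{n,S}e_\nu$, $n\in I_i$, are linearly dependent, so $\sum_nd_nu_n=0$ for some unit vector $d$. Adding $td_n$ to each $\sigma_n^\nu$ changes $p_{n,S}(\lambda)$ by $-td_nu_n$ and leaves $W^i$ fixed. On the interval where the noise levels are positive and the powers nonnegative, (4) gives, for each completion,

$$
\frac{d^2}{dt^2}R_{\bar a}(\lambda)=\sum_{n\in I_i}\sum_{\mu\in S}\frac{(d_nu_n^\mu)^2}{(\lambda^\mu-p_n^\mu)^2}\gtrsim1.
$$

Here we used $\|u_n\|\ge1/\|M_{n,S}\|$ and $0<\lambda^\mu-p_n^\mu\le2QD^2$. A function with second derivative $\gtrsim1$ lies within $2\varepsilon$ of a given value on a set of length $\lesssim\sqrt\varepsilon=\tau$. Summing over the completions gives the required bound.

In case (B), treat each $U$ and each $n\in I_i$ separately, and vary only $t=M_n^{\nu\mu_i}$ and $\sigma_n^\nu$. Replace the coordinate $\sigma_n^\nu$ by $x=p_{n,S}^\nu(\lambda)$. The equations of the users in $S\setminus\{\nu\}$ determine the whole vector $p_{n,S}(\lambda)$ from $x$, independently of $t$. The equation of user $\nu$ then gives

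$$
\Big|\frac{\partial\sigma_n^\nu}{\partial x}\Big|=\frac{|\det M_{n,S}|}{|\det M_{n,S\setminus\{\nu\}}|}\lesssim1
$$

on $E_i$, where also $0\le x\le2QD^2$. For fixed $x$ the completions are fixed, and criticality does not depend on the noise. By Lemma 3(i), the relevant values of $t$ have measure $\lesssim\tau$. Integrating over $x$ gives the required bound and completes the proof. □

## 5 The main algorithm

We count arithmetic operations and comparisons on real numbers. Let $D_0$ be the maximum of $1$ and all data, and let $\sigma_{\min}$ be the smallest noise level. Set

$$
\ell\triangleq2QD_0^2,\qquad G\triangleq\Big(1+\frac{Q^2D_0}{\sigma_{\min}}\Big)\sum_n\max_S\|X_{n,S}\|_\infty .
$$

All equilibrium water levels lie in $[0,\ell]^Q$. On nonnegative profiles, each partial derivative of the sum-rate is at most $QD_0/\sigma_{\min}$ in absolute value. Hence $W_a$ and $R_a$ are $G$-Lipschitz in the maximum norm wherever $a$ is valid. Also $G\ge N$.

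---

**Algorithm 1: Exact equilibrium selection**

**(S.0)** Compute the matrices $X_{n,S}$ and the numbers $\ell$ and $G$. Set $K=1$.

**(S.1)** Put $h=\ell/K$. Form the arrangement of the facet hyperplanes of all cones (3) and the hyperplanes $\lambda^\nu=ih$, $0\le i\le K$. Its vertices in $[0,\ell]^Q$ are the *test points*.

**(S.2)** At each test point $\lambda$, approximate within $h$ the sum-rate of every valid support on every tone. The *score* of a pattern is the sum of these approximations. Among the patterns valid at $\lambda$ that satisfy

$$
\Big\|h\sum_n\big\lfloor p_{n,a_n}(\lambda)/h\big\rfloor-P\Big\|_\infty\le2Gh,\tag{10}
$$

list the $K$ of highest score, or all of them if there are fewer.

**(S.3)** For each listed full pattern, solve $W_a(\lambda)=P$ and check validity at the solution. Let $\hat p$ be the best equilibrium found, and let $\hat R$ approximate its sum-rate within $h$. If none is found, set $\hat R=-\infty$.

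**(S.4)** If every list either has fewer than $K$ members or has lowest score at most $\hat R-3Gh$, return $\hat p$. Otherwise set $K\leftarrow2K$ and go to (S.1).

---

Step (S.2) is a dynamic program over the tones. Its states are the partial sums of the rounded powers, which are integer vectors in $[0,K+2G]^Q$, and it keeps the $K$ best partial patterns for each state. Integer parts are found by comparisons. In (S.3), sum-rates are compared exactly by comparing the products of the ratios in (4).

**Theorem 2** *For every $Q$ there is a constant $c(Q)$ such that the following holds under Assumption R. Almost surely, Algorithm 1 terminates and returns an exact solution of (1). For every $\beta\in(0,1)$, with probability at least $1-\beta$ it uses at most $(2N\kappa/\beta)^{c(Q)}$ operations.*

*Proof* Consider an equilibrium with pattern $a$, water levels $\bar\lambda$ and sum-rate $R$. Intersect the validity polyhedron of $a$ with a grid cube containing $\bar\lambda$. Any vertex $\lambda$ of this polytope is a test point at which $a$ is valid, and $\|\lambda-\bar\lambda\|_\infty\le h$. Since $N\le G$, the pattern satisfies (10) at $\lambda$ and has score at least $R-2Gh$.

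Suppose that the algorithm stops. If $a$ was listed, this equilibrium was examined in (S.3). Otherwise (S.4) gives $R\le\hat R-Gh$, which is at most the sum-rate of $\hat p$. Hence $\hat p$ is optimal. The algorithm stops at the latest when $K>2^{QN}$.

Now suppose that the event of Theorem 1 occurs. Then $[0,\ell]^Q\subseteq\Lambda$ and $\ell,G\lesssim1$. Some power of two $K\lesssim1$ therefore satisfies $K>D^c$ and $5Gh\le D^{-c}$.

In that round, a valid pattern that satisfies (10) and has score at least $R^*-4Gh$ is a $5Gh$-contender. There are fewer than $K$ such patterns at each test point. Hence an optimal pattern is listed, and $\hat R\ge R^*-h$. Moreover, every list with $K$ members has lowest score below $R^*-4Gh\le\hat R-3Gh$. The algorithm thus stops by that round, after $\lesssim1$ operations. It remains to take $D=CN\kappa/\beta$. □

*Remark 1* The proofs use only that the objective is additive over the tones, is bounded and Lipschitz, and has a second derivative of constant sign and size $\gtrsim1$ in Step 4. They therefore apply to its negative, and the equilibrium of *minimum* sum-rate is computed within the same bound.

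## 6 An application to Rayleigh fading channels

Let $g_n^{\nu\mu}$ be the power gain from transmitter $\mu$ to receiver $\nu$, and let $s_n^\nu$ be the noise power. Then $\sigma_n^\nu=s_n^\nu/g_n^{\nu\nu}$ and $M_n^{\nu\mu}=g_n^{\nu\mu}/g_n^{\nu\nu}$. Under Rayleigh fading the gains are exponential random variables.

**Corollary 1** *Fix $Q$. Let all gains be independent and exponentially distributed. Suppose that their means, the noise powers and the budgets are deterministic numbers in $[1/\kappa,\kappa]$. Then a randomized algorithm almost surely solves (1) exactly. For every $\beta\in(0,1)$, with probability at least $1-\beta$ it uses at most $(2N\kappa/\beta)^{c'(Q)}$ operations.*

*Proof* We first check Assumption R for the tones. For one receiver on one tone, write $x=g_n^{\nu\nu}$. The map from the normalized data to the gains has Jacobian $x^{Q+1}/s_n^\nu$ in absolute value. Hence the normalized data have density at most

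$$
\kappa^{Q+1}x^{Q+1}e^{-x/\kappa}\le C\kappa^{2Q+2}.
$$

Each normalized entry exceeds $t$ with probability at most $\kappa^2/t$.

To randomize the budgets without changing the game, draw $t_1,\dots,t_Q$ independently and uniformly from $[1,1+1/N]$. Replace $P^\mu$ by $t_\mu P^\mu$ and $g_n^{\nu\mu}$ by $g_n^{\nu\mu}/t_\mu$. This only changes the unit of power of each user. Apply Algorithm 1 to the new data and undo the scaling.

Conditionally on the $t_\mu$, the joint density of the new gains is at most $(1+1/N)^{NQ^2}\le e^{Q^2}$ times that of the old gains. The law of the new instance is therefore at most $e^{Q^2}$ times a law under which the gains have their original distribution and the budgets are independent of them and uniform on a box. The latter law satisfies Assumption R with a parameter polynomial in $N$ and $\kappa$. Now use Theorem 2 with $e^{-Q^2}\beta$ in place of $\beta$. □

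If the means are fixed and the same on all tones, each tone has a fixed positive probability that $M_n^{12}+M_n^{21}>2$. The probability that the game is monotone then decays exponentially in $N$.

## 7 Hardness without the assumptions

The two reductions below adapt arguments for sum-rate maximization without equilibrium constraints [8,11].

**Proposition 2** *Problem (1) with rational data is NP-hard, even for monotone games with $Q=2$.*

*Proof* Let positive integers $d_1,\dots,d_N$ be an instance of Partition, and put $\bar\lambda=1+\max_nd_n$. Set all gains equal to $1$, and let $\sigma_n^\nu=\bar\lambda-d_n$ and $P^1=P^2=\frac12\sum_nd_n$. The game is monotone.

Conditions (2) characterize the minimizers of $\frac12\sum_n(\bar\lambda-d_n+p_n^1+p_n^2)^2$ over the product of the two simplices. Hence the equilibria are the profiles in this product with $p_n^1+p_n^2=d_n$ for all $n$. The sum-rate of such a profile on tone $n$ is

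$$
\log\frac{\bar\lambda^2}{\bar\lambda(\bar\lambda-d_n)+p_n^1p_n^2}\le\log\frac{\bar\lambda}{\bar\lambda-d_n},
$$

with equality if and only if $p_n^1p_n^2=0$. Thus $e^{R^*}=\prod_n\bar\lambda/(\bar\lambda-d_n)$ exactly when the Partition instance is solvable. □

**Proposition 3** *From a graph with $Q$ vertices and independence number $\alpha$ one can construct, in polynomial time, a game with two tones and data of size $O(Q)$ with the following property. If each datum is increased by an arbitrary amount in $[0,1/(100Q^2)]$, then $|R^*-\alpha\log2|\le0.1$.*

*Proof* Put $\gamma=100Q$ and $\zeta=1/(100Q^2)$. Take unit budgets, $\sigma_1^\nu=1$ and $\sigma_2^\nu=\gamma$. Set $M_1^{\nu\mu}=3\gamma$ for adjacent users, and set all other cross gains to zero.

For any feasible profile, the product of the signal-to-interference-plus-noise ratios of two adjacent users on tone 1 is at most $(3\gamma)^{-2}$. The users whose ratio exceeds $1/(3\gamma)$ therefore form an independent set. Each rate on tone 2 is at most $2/\gamma$. Hence

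$$
R^*\le\alpha\log(2+\zeta)+3Q/\gamma\le\alpha\log2+0.1.
$$

Conversely, let the members of a maximum independent set use only tone 1, and let all other users use only tone 2. A member has water level below $3<\gamma$. A nonmember has water level below $\gamma+3$ and sees at least $3\gamma$ on tone 1, because it has a neighbor in the set. This profile is thus an equilibrium. Its sum-rate is at least $\alpha\log(2-3Q\zeta)\ge\alpha\log2-0.1$. □

Since $R^*$ determines $\alpha$, perturbations of this size do not remove NP-hardness when $Q$ is part of the input.

## 8 Conclusions

For a fixed number of users and independently perturbed data, the equilibrium of maximum sum-rate can be computed exactly, in polynomial time with high probability, at any interference level. Monotonicity is therefore not necessary for tractability in this smoothed sense. By Proposition 2, it is not sufficient in the worst case unless P = NP.

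Several features of the setting of [5] remain outside our analysis. We have not treated spectral masks or side constraints. Assumption R excludes tones that are strongly dependent because they come from a short impulse response. Finally, it is open whether the same guarantee can be obtained with a moderate exponent or by a distributed method.
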